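\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\calA}{{\cal A}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calN}{{\cal N}}
\newcommand{\calR}{{\cal R}}
\newcommand{\calT}{{\cal T}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calZ}{{\cal Z}}
\newcommand{\bY}{\boldsymbol{Y}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Undecidability of Kraft Inequalities for Finite-State Encoders with Three or More States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a one-state encoder, the Kraft inequality determines exactly which codeword lengths permit lossless decoding, for every size $q$ of the output alphabet. For information lossless finite-state encoders, a spectral-radius inequality is known to be necessary. We show that with three or more states, there is no effective description of the feasible lengths that is independent of $q$, as Kraft's is. Divide the number of codewords of length $l$ on each state transition by $q^l$, and record these densities up to a certain fixed length. When $q$ is unrestricted, it is undecidable whether a given linear inequality in the densities holds for all encoders. It is also undecidable whether a given rational vector of densities is attained. For binary three-state encoders, with the codeword counts written in binary, feasibility is NEXP-complete, and hence has no polynomial-time test. Finally, for a simple family of sources of period three, it is undecidable whether the optimal rate of three codebooks used in turn, in the limit of large $q$, is at least a given rational number. The number of states is prescribed throughout. The case of two states remains open.
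\end{abstract}

\section{Introduction}

By the theorems of Kraft \cite{Kraft} and McMillan \cite{McMillan}, a uniquely decodable $q$-ary code with $N(l)$ words of each length $l$ exists if and only if $\sum_l N(l)q^{-l}\le1$. A question about sets of strings is thereby replaced by one linear inequality in the densities $N(l)q^{-l}$, and the same inequality serves every $q$. This is the reason that one can optimize a code, or prove a converse bound, without ever looking at its codewords.

It is natural to seek such a description for encoders with memory. The standard model is the information lossless (IL) finite-state (FS) encoder, whose input can be recovered from its output and its initial and final states. Ziv and Lempel \cite{ZL} proved a Kraft-type inequality for this model that is useful for long blocks. Merhav \cite{Merhav} recently gave a single-letter form. He collected the Kraft sums of the state transitions in a matrix $K$, proved that its spectral radius satisfies $\rho(K)\le1$, and asked whether this suffices for the existence of an IL encoder with the given next-state function and lengths. Dalai and Leonardi \cite{DL} had obtained a spectral condition of the same kind for codes of constrained sources, and had related it to Shannon's formula for the capacity of a noiseless channel. They observed that their condition is not sufficient, and they left open the problem of finding one that is both necessary and sufficient.

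In Merhav's setting too, insufficiency is not hard to see (Example \ref{xmp} below). The real question is what must be added. One might hope for finitely many further inequalities, or at least for an infinite list that can be generated systematically.

In this paper we show that neither exists once there are three states. Our results are the following.
\begin{enumerate}
\item Consider the densities of the codewords up to a certain fixed length, over all output alphabets. No algorithm decides whether a linear inequality in these densities holds for all IL encoders. No algorithm decides whether a rational vector of densities is attained. The closure of the attainable set cannot be described by finitely many polynomial inequalities (Theorem \ref{thm:main}).
\item For binary output and three states, each feasibility question is finite. When the codeword counts are written in binary, as they may be in Kraft's test, the problem is complete for nondeterministic exponential time, NEXP (Theorem \ref{thm:binary}). This rules out a polynomial-time test without any unproved assumption.
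\item The undecidable inequalities govern compression performance. For a simple family of sources of period three, no algorithm decides whether a proposed lower bound on the limiting rate of three cyclically used codebooks, as $q\to\infty$, is correct (Theorem \ref{thm:rate}).
\end{enumerate}
The negative results in the first two items also hold under the notion of decodability of \cite{DL}.

All three rest on one construction (Theorem \ref{thm:sim}). By prescribing only \emph{how many} codewords of each length appear on two consecutive transitions, we force the codewords to evaluate an arbitrary Boolean circuit on a sliding window of random letters. The probability of an incorrect evaluation is bounded by an affine function of the densities, which is what allows us to treat linear inequalities.

The passage from this construction to Hilbert's tenth problem follows the strategy that Hatami and Norine \cite{HN} used for inequalities between graph densities; see also \cite{CLMW} for tournaments. Integers are represented by the isolated points at which an extremal inequality is tight. The inequality we use comes from work of Bollob\'as \cite{Bollobas} and de Valk \cite{deValk}. Undecidability is known elsewhere in information theory, notably for network coding and conditional information inequalities \cite{Li}. Here it arises with a single source, a single noiseless link and three states.

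Two limitations should be kept in mind. First, as in Merhav's question, the states are prescribed. We do not allow the designer to add states, as is done by state splitting in constrained coding \cite{ACH}. Second, our results concern exact validity and exact feasibility, and they do not exclude numerical approximation.

The paper is organized as follows. Section \ref{sec:set} describes the model and reduces it to a problem about two sets of words. Section \ref{sec:sim} contains the simulation theorem. Section \ref{sec:und} proves undecidability, Section \ref{sec:bin} treats binary encoders, and Section \ref{sec:rate} treats coding rates.

\section{Notation, Setting and Background}
\label{sec:set}

We write $x_i^j$ for $(x_i,\ldots,x_j)$ and $x^n$ for $x_1^n$. The empty word is $\epsilon$. The output alphabet is $\Sigma=\{0,\ldots,q-1\}$, where $q\ge2$.

An FS encoder has a finite input alphabet $\calX$, a state set $\calZ=\{1,\ldots,s\}$, an output function $f:\calZ\times\calX\to\Sigma^*$, and a next-state function $g:\calZ\times\calX\to\calZ$. When it is started at $z$ and fed with $x^n$, the concatenation of its outputs is denoted by $f(z,x^n)$ and its final state by $g(z,x^n)$. It is \emph{irreducible} if every state can be reached from every other state.

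The encoder is \emph{IL} if, for every $z$ and $n$, the map $x^n\mapsto(f(z,x^n),g(z,x^n))$ is injective. We call it \emph{self-decodable} if the string $f(z,x^n)$ alone determines $z$, $n\ge1$ and $x^n$. This stronger property is unique decodability in the sense of \cite{DL}, for the constrained source whose symbols are the transitions $(z,x)$. Our converse arguments assume only the IL property, whereas the encoders built for Theorems \ref{thm:main} and \ref{thm:binary} are self-decodable.

Define the counts and the densities
\begin{equation}
N_{zz'}(l)=\bigl|\{x:\ g(z,x)=z',\ f(z,x)\in\Sigma^l\}\bigr|,\qquad
\kappa_{zz'}(l)=N_{zz'}(l)\,q^{-l}.
\end{equation}
The Kraft matrix of \cite{Merhav} has entries $K_{zz'}=\sum_l\kappa_{zz'}(l)$. The \emph{profile of depth $\Lambda$} of an encoder is the vector of all $\kappa_{zz'}(l)$ with $1\le l\le\Lambda$. The encoder may also have codewords of other lengths.

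\begin{definition}
The Kraft region $\calR_s(\Lambda)$ is the set of profiles of depth $\Lambda$ of all $s$-state IL encoders, over all finite input and output alphabets.
\end{definition}

By the Kraft--McMillan theorem, $\calR_1(\Lambda)$ consists of the nonnegative rational vectors whose components sum to at most one.

We will use only two transitions. A pair $(\calA,\calB)$ of finite sets of words is \emph{unambiguous} if concatenation is injective on $\calA\times\calB$. It is \emph{separated} if concatenation is injective on $(\calA\cup\{\epsilon\})\times(\calB\cup\{\epsilon\})$. Its profile is $\kappa=(a,b)$, where
\begin{equation}
a(l)=|\calA\cap\Sigma^l|\,q^{-l},\qquad b(l)=|\calB\cap\Sigma^l|\,q^{-l}.
\end{equation}
Given an IL encoder with $s\ge3$, let $\calA$ be the set of outputs on the transitions $1\to2$, and $\calB$ the set of outputs on $2\to3$. The IL property for $n=1$ gives $a=\kappa_{12}$ and $b=\kappa_{23}$. For $n=2$, it says that the pair is unambiguous. The next lemma goes in the other direction.

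\begin{lemma}
\label{lem:complete}
Let $(\calA,\calB)$ be a separated pair whose word lengths lie in $\{1,\ldots,\Lambda\}$, and let $s\ge3$. There is an irreducible self-decodable encoder with state diagram $1\to2\to\cdots\to s\to1$ whose codewords of length at most $\Lambda$ are exactly $\calA$ at state $1$ and $\calB$ at state $2$. It has $q^{\Lambda+1}$ input symbols, and all its other codewords have length $3\Lambda+s+2$.
\end{lemma}

\begin{proof}
Take $\calX=\Sigma^{\Lambda+1}$. Assign the words of $\calA$ to distinct inputs at state $1$, and those of $\calB$ to distinct inputs at state $2$. Give every remaining pair $(z,x)$ the long word $0^{2\Lambda}\,1\,\langle z\rangle\,x$, where $\langle z\rangle$ is a name of $z$ of length $s$.

Every output consists of long words alternating with short segments from $(\calA\cup\{\epsilon\})(\calB\cup\{\epsilon\})$. Suppose that the decoder stands at the start of a short segment. If at most $2\Lambda$ letters remain, they form that segment. Otherwise a long word follows, and the first nonzero letter beyond the next $2\Lambda$ positions is the displayed $1$ of that word. This locates both the segment and the long word. The segment splits uniquely because the pair is separated, and every codeword identifies its transition.
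\end{proof}

\begin{example}
\label{xmp}
\rm Let $(\calA,\calB)$ be unambiguous, and suppose that $\calB$ contains all words of lengths $l$ and $l+d$. Then $\calA$ cannot contain both $u$ and $uv$ with $v\in\Sigma^d$, since $u\cdot vw=uv\cdot w$ for $w\in\Sigma^l$.

Now let $b(1)=b(2)=b(7)=b(11)=1$, so that this applies with $d=1$ and $d=4$. These two differences make $\{1,\ldots,5\}$ into a five-cycle. Hence at most two nonempty prefixes of a word of length five lie in $\calA$. Averaging over that word gives
\[
a(1)+a(2)+a(3)+a(4)+a(5)\le2.
\]
The choice $a(1)=\cdots=a(5)=\frac12$ is therefore infeasible. Yet it produces at most $q^l$ concatenations of each length $l$. On a cycle of three states it also satisfies $\rho(K)<1$, provided that the remaining codewords are long enough.
\end{example}

\section{The Basic Simulation Theorem}
\label{sec:sim}

In Example \ref{xmp}, coincidences between sums of lengths forced certain events to be disjoint. We now use this effect to impose arbitrary logical constraints.

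\begin{definition}
A window circuit $\Phi$ with $k$ relations and window $r\ge2$ is a Boolean circuit with input wires $(i,j)$, $1\le i\le k$, $1\le j<r$, and some number $h$ of outputs. A model is a finite nonempty set $\Omega$ with relations $R_1,\ldots,R_k\subseteq\Omega^2$. Let $W_1,\ldots,W_r$ be independent and uniform on $\Omega$, and set input $(i,j)$ to $1$ if and only if $(W_j,W_{j+1})\in R_i$. The value of the model is the vector $\theta\in[0,1]^h$ of the probabilities that the outputs equal $1$. The set of all values is denoted by $\calV(\Phi)$.
\end{definition}

The \emph{density} of a relation $R$ is $|R|/|\Omega|^2$.

\begin{theorem}
\label{thm:sim}
Given a window circuit $\Phi$ with $h$ outputs and an integer $m\ge1$, one can compute the following in time polynomial in $m$ and the size of $\Phi$: a depth $\Lambda$, a rational affine map $\theta\mapsto\kappa^\theta$ into the space of pair profiles of depth $\Lambda$, a map $\tau$ that selects $h$ coordinates of a profile, and an affine function $\pi$ of the profile with integer coefficients. They satisfy $\tau(\kappa^\theta)=\theta$ and $\pi(\kappa^\theta)=0$ for all $\theta$, and have two further properties.
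\begin{enumerate}
\item[(i)] If $\theta$ is the value of a model on $\Omega$ and $16|\Omega|$ divides $q^m$, then $\kappa^\theta$ is the profile of a separated $q$-ary pair with word lengths in $\{1,\ldots,\Lambda\}$.
\item[(ii)] If $\kappa$ is the profile of any unambiguous pair, over any alphabet, then some $\theta\in\calV(\Phi)$ satisfies $\|\tau(\kappa)-\theta\|_\infty\le\pi(\kappa)$.
\end{enumerate}
\end{theorem}

In particular, $\pi\ge0$ is a valid linear inequality on $\calR_3(\Lambda)$. On the face where it is tight, the coordinates selected by $\tau$ range over exactly $\calV(\Phi)$.

\begin{proof}
\emph{Step 1: Balancing the inputs.} Add a relation $R_0$, and replace every input $(i,j)$ by its sum modulo two with the new input $(0,j)$. This does not change $\calV(\Phi)$. Every model of the old circuit on $\Omega$ gives a model of the new one on $\Omega\times\{0,1\}$, with the same value, in which all relations have density $\frac12$. To obtain it, let $R_0$ be the extra bit of the first argument, and replace $R_i$ by $R_i\oplus R_0$. We also rewrite the circuit with two-input NAND gates, so that its outputs are the output wires of distinct gates.

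\emph{Step 2: Variables with known distributions.} The probability that an internal wire carries a $1$ depends on the model, so it cannot be prescribed. We hide it with a random offset, much as colors are hidden in the zero-knowledge proof for graph coloring \cite{GMW}.

Introduce variables with values in $\mathbb Z_8$: an offset $S$, a variable $S_w$ for each wire $w$, and a variable $S_\gamma$ for each gate $\gamma$. For each input or output wire $w$ of the circuit, introduce also $U_w\in\{0,1\}$ and $V_w\in\mathbb Z_8\times\{0,1\}$. Number the rows of the NAND truth table by $\nu=0,1,2,3$. For a terminal $w$ of a given gate, let $w(\nu)$ be its bit in row $\nu$. Impose the rules
\begin{align}
&S_w-S\in\{0,1\},\qquad S_\gamma-S\in\{0,2,4,6\},\label{r1}\\
&S_\gamma-S_w\in\{2\nu-w(\nu):\ 0\le\nu\le3\}\quad\text{for each terminal $w$ of $\gamma$},\label{r2}\\
&V_w=(\sigma,\beta)\ \text{ implies each of }\ S=\sigma,\quad S_w=\sigma+\beta,\quad U_w=\beta.\label{r3}
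\end{align}
Counting (\ref{r3}) as three rules, every rule involves just two variables.

The map $(\nu,\beta)\mapsto2\nu-\beta$ is a bijection from $\{0,1,2,3\}\times\{0,1\}$ to $\mathbb Z_8$. So if $S_\gamma-S=2\nu$ and $S_w-S=\beta$, rule (\ref{r2}) says that $\beta=w(\nu)$. The rules therefore hold precisely when the bits $S_w-S$ form a correct evaluation of the circuit, each $S_\gamma-S$ is twice the row used by $\gamma$, $U_w=S_w-S$, and $V_w=(S,U_w)$.

A \emph{label} is a statement that a particular variable has a particular value. Let $J$ be the number of labels. We use three more terms.
\begin{itemize}
\item A \emph{conflict} is a pair of distinct labels that concern the same variable or that jointly violate a rule.
\item A \emph{link} is an ordered pair of labels of the form $(U_{(i,j)}=1,\ U_{(i,j+1)}=1)$.
\item A label is \emph{basic} if it has the form $U_{(i,1)}=1$.
\end{itemize}
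Assign to each label $\lambda$ a nominal probability $\mu^\theta(\lambda)$, as follows. The $\mathbb Z_8$-valued variables are uniform. The bit $U_w$ is fair for an input wire, and equals $1$ with probability $\theta_i$ for the $i$th output wire. The distribution of $V_w$ is the product of those of $S$ and $U_w$.

\emph{Step 3: The lengths.} Let $D=2(m+1)+6(J+3)^5$ and $\bar n=(r+1)D$. Choose distinct integers $n_\lambda$, in $(3D/2,2D]$ for basic labels and in $(rD,\bar n]$ for the others, such that
\[
\calN=\{0,1,D+1\}\cup\{n_\lambda\}
\]
is a $B_3$-set. This means that a sum of three of its elements, with repetitions allowed, determines the summands. The usual greedy choice works. The set $\{0,1,D+1\}$ is a $B_3$-set. If the current set has $t$ elements, a new element $x$ is forbidden only when, for some $i\in\{1,2,3\}$, the number $ix$ plus $3-i$ old elements equals a sum of three old elements. This excludes at most $3t^5<D/2$ values. Sums of two elements of $\calN$ then determine their summands as well.

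Number all the conflicts and links together as $c=1,\ldots,C$. Put $M_c=3c\bar n$ and $\Lambda=M_C$. Define $\kappa^\theta=(a,b)$ by
\begin{equation}
\label{profile}
\begin{array}{ll}
a(1)=a(D+1)=1,\quad a(n_\lambda)=\mu^\theta(\lambda),&\\[3pt]
b(M_c-n_\lambda)=b(M_c-n_{\lambda'})=1&\text{if $c$ is a conflict }\{\lambda,\lambda'\},\\[3pt]
b(M_c+1-n_\lambda)=b(M_c+D+1-n_{\lambda'})=1,\quad b(M_c)=\tfrac12&\text{if $c$ is a link }(\lambda,\lambda'),
\end{array}
\end{equation}
with all other coordinates zero. The coordinates explicitly set to $1$ in (\ref{profile}) will be called \emph{full}. Let $\tau$ select the coordinates $a(n_\lambda)$ for the labels $U_w=1$ of the output wires.

We now list all coincidences $n+l=n'+l'$, where $n\ne n'$ belong to $\calN$, and each of $l,l'$ is either zero or an argument of $b$ in (\ref{profile}). The lengths attached to $c$ give sums in $[M_c-\bar n,M_c+\bar n]$, and $l=0$ gives sums in $[0,\bar n]$. These intervals are disjoint, so $l$ and $l'$ are attached to the same $c$. They cannot be the two full lengths of a link. That would give
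\[
n+1+n_{\lambda'}=n'+(D+1)+n_\lambda,
\]
and the $B_3$ property would force both $n'=1$ and $n'=n_{\lambda'}$. The same argument shows that these two lengths are distinct. In each remaining case, $l'-l$ is a difference of two specified elements of $\calN$, and this determines $n$ and $n'$. The only coincidences are thus
\begin{align}
n_\lambda+(M_c-n_\lambda)&=n_{\lambda'}+(M_c-n_{\lambda'})&&\text{for a conflict},\label{c1}\\
n_\lambda+(M_c+1-n_\lambda)&=1+M_c&&\text{for a link},\label{c2}\\
n_{\lambda'}+(M_c+D+1-n_{\lambda'})&=(D+1)+M_c&&\text{for a link}.\label{c3}
\end{align}

In the last two steps, $\bY=(Y_1,Y_2,\ldots)$ is a sequence of independent uniform letters of $\Sigma$. We cut it into blocks of length $D$, and write $T\bY$ for the sequence with its first block removed.

\emph{Step 4: Proof of (i).} Fix a map from $\Sigma^m$ onto $\Omega\times\{0,1\}\times\mathbb Z_8$ whose fibers have equal size, and apply it to letters $2,\ldots,m+1$ of each block. Let $W_j$ be the first two components obtained from block $j$, and let $S$ be the third component obtained from block $1$. Evaluate the circuit in the balanced model of Step 1, and set the other variables so that all the rules hold.

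Let $E_\lambda$ be the event that label $\lambda$ is true. Since $S$ is uniform and independent of the $W_j$, this event has probability $\mu^\theta(\lambda)$. It depends only on $Y_2^{n_\lambda}$. For basic labels, this follows from $D+m+1\le3D/2$.

At every full coordinate, take all words of the given length. At length $n_\lambda$, let $\calA$ contain the words $Y_1^{n_\lambda}$ for which $E_\lambda$ occurs. For a link $c=(\lambda,\lambda')$, let $\calB$ contain the words $Y_2^{M_c+1}$ for which $E_\lambda$ fails. This pair has profile $\kappa^\theta$.

A word with two factorizations must realize one of (\ref{c1})--(\ref{c3}). Extend it arbitrarily to a sequence $\bY$. In case (\ref{c1}), two conflicting labels are true. In case (\ref{c2}), $E_\lambda$ both occurs and fails. In case (\ref{c3}), $\bY\in E_{\lambda'}$ and $T\bY\notin E_\lambda$, although input $(i,j+1)$ on $\bY$ equals input $(i,j)$ on $T\bY$. All three cases are impossible, so the pair is separated.

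\emph{Step 5: Proof of (ii).} Let $(\calA,\calB)$ be any unambiguous pair. Let $\delta$ be the sum, over the full coordinates, of one minus the actual density. Define the events
\[
E_\lambda=\{Y_1^{n_\lambda}\in\calA\},\qquad F_c=\{Y_2^{M_c+1}\in\calB\},\qquad F'_c=\{T\bY\in F_c\},
\]
the last two for links only. Their probabilities are $a(n_\lambda)$, $b(M_c)$ and $b(M_c)$.

Suppose that both events of a conflict $c$ occur. By (\ref{c1}) and unambiguity, one of $Y_{n_\lambda+1}^{M_c}$ and $Y_{n_{\lambda'}+1}^{M_c}$ is missing from $\calB$. Both have full lengths, so $\Pr(E_\lambda\cap E_{\lambda'})\le\delta$. In the same way, (\ref{c2}) and (\ref{c3}) give $\Pr(E_\lambda\cap F_c)\le\delta$ and $\Pr(E_{\lambda'}\cap F'_c)\le\delta$ for a link.

Form one \emph{family} of events for each variable, consisting of the events of its labels. Form two more, $\{E_\lambda,F_c\}$ and $\{E_{\lambda'},F_c'\}$, for each link. A family ${\cal F}$ has at most $16$ members, and any two of them intersect with probability at most $\delta$. If $Z$ counts the members that occur, then
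\[
\Pr\{Z\ne1\}\le\mathbb E(Z-1)^2=1-\mathbb EZ+\mathbb E[Z(Z-1)]\le1-\sum_{E\in{\cal F}}\Pr(E)+256\,\delta.
\]
Accordingly, define
\begin{equation}
\pi=r\Bigl[C\delta+\sum_{\cal F}\Bigl(1-\sum_{E\in{\cal F}}\Pr(E)+256\,\delta\Bigr)\Bigr].
\end{equation}
This is an affine function of the profile with integer coefficients, and it vanishes at every $\kappa^\theta$.

Call a sequence \emph{good} if exactly one event of each family occurs and no conflict has both of its events occurring. A good sequence assigns one value to each variable, and these values obey the rules. By stationarity and the union bound, the sequences $\bY,T\bY,\ldots,T^{r-1}\bY$ are all good with probability at least $1-\pi$.

Whenever a sequence $\bY$ and its shift are good, each link gives
\[
\bY\in E_{\lambda'}\iff T\bY\notin F_c\iff T\bY\in E_\lambda.
\]
Hence, if all $r$ sequences are good, the value of $U_{(i,j)}$ on $\bY$ equals the value of $U_{(i,1)}$ on $T^{j-1}\bY$.

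The basic label $U_{(i,1)}=1$ has $n_\lambda\le2D$. Its event depends only on the first two blocks, so it defines a relation $R_i$ on $\Omega=\Sigma^D$. Take these relations as a model, with the blocks of $\bY$ as $W_1,W_2,\ldots$, and let $\theta$ be its value. With probability at least $1-\pi$, the variables $U_{(i,j)}$ are the circuit inputs in this model. By Step 2, the variables $U_w$ of the output wires are then the circuit outputs. This proves $\|\tau(\kappa)-\theta\|_\infty\le\pi(\kappa)$.

Finally, $J$, $D$, $C$ and $\Lambda$ are polynomially bounded, and the whole construction takes polynomial time.
\end{proof}

\section{Undecidability of the Kraft Region}
\label{sec:und}

Our main result is the following.

\begin{theorem}
\label{thm:main}
There is a constant $\Lambda_0$ such that, for every $s\ge3$:
\begin{enumerate}
\item[(a)] It is undecidable, given integers $c_0$ and $c_{zz'}(l)$, whether
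\[
\sum_{z,z'}\sum_{l=1}^{\Lambda_0}c_{zz'}(l)\,N_{zz'}(l)\,q^{-l}\le c_0
\]
holds for all $q$ and all $q$-ary IL encoders with $s$ states.
\item[(b)] It is undecidable whether a given rational vector belongs to $\calR_s(\Lambda_0)$.
\item[(c)] The closure of $\calR_s(\Lambda_0)$ is not semialgebraic.
\end{enumerate}
All three statements remain true if only irreducible self-decodable encoders are admitted. Statement (a) also remains true if $q$ is restricted to powers of two.
\end{theorem}

Two comments are in order. First, the dimension is fixed, and only the coefficients, or the coordinates of the vector, vary. Second, the proof shows that the set of valid inequalities is not recursively enumerable. Any sound proof system with mechanically checkable proofs therefore misses some true linear Kraft inequality for three-state encoders.

For the proof, we need a way to represent an integer by a relation. Given a relation $R$ on a finite set, let $e$ be its density, and put
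\[
p=\Pr\{(W_1,W_2)\in R,\ (W_2,W_3)\in R\},\qquad t=1-2e,\qquad \Delta=6p-(1-t)(1-2t).
\]
Let $\calT=\{0,\pm1,\pm\frac12,\pm\frac13,\ldots\}$. The sharp lower bound on $p$ in terms of $e$ was found by de Valk \cite{deValk}. We need only the following weaker form, which can be derived quickly from Bollob\'as' bound on triangles \cite{Bollobas}.

\begin{lemma}
\label{lem:integers}
Every relation on a finite set satisfies $\Delta\ge2\dist(t,\calT)^2$, and $\Delta>0$ if $t=0$. For every nonzero integer $n$, some relation has $t=1/n$ and $\Delta=0$.
\end{lemma}

\begin{proof}
Complementing $R$ replaces $(t,p)$ by $(-t,p+t)$ and leaves $\Delta$ unchanged. The strict order on $n$ points has $t=1/n$ and $6p=(1-t)(1-2t)$. Together, these facts prove the last assertion.

Let $Z$ count how many of $(W_1,W_2)$, $(W_2,W_3)$ and $(W_3,W_1)$ lie in $R$. Then
\[
\mathbb E[(Z-1)(Z-2)]=6p-6e+2=\Delta+2t^2.
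\]
The product $(Z-1)(Z-2)$ is nonnegative, and it equals $2$ when $W_1=W_2=W_3$. Hence $\Delta>0$ if $t=0$.

By the symmetry under complementation, it remains to treat $t>0$. For $n\ge1$, put
\[
\ell_n(t)=(1-t)(1-2t)+2\Bigl(t-\frac1{n+1}\Bigr)\Bigl(\frac1n-t\Bigr).
\]
It suffices to prove that every relation satisfies
\begin{equation}
\label{line}
6p\ge\ell_n(1-2e)\quad\text{for all }n\ge1,
\end{equation}
since we may then choose $n$ with $\frac1{n+1}\le t\le\frac1n$. The right-hand side of (\ref{line}) is affine in $e$, with slope $6-\frac4n-\frac4{n+1}\in[0,6)$. We may therefore modify $R$ in any way that does not increase $e$ and decreases $p$ by at least as much as it decreases $e$.

Number the points $1,\ldots,v$ so that the out-degrees satisfy $d_1\ge\cdots\ge d_v$. Replace the out-neighbors of each $x$ by the last $d_x$ points. This preserves $e$ and cannot increase $v^3p=\sum_{(x,y)\in R}d_y$. After this change, $(x,y)\in R$ implies $(x',y')\in R$ whenever $x'\le x$ and $y'\ge y$.

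Next, delete all pairs $(x,y)\in R$ with $y\le x$. To such a pair, charge the walks $(u,x,y)$ with $u\le x$ and the walks $(x,y,u)$ with $u>y$. These $x+v-y\ge v$ walks were all present, and all are destroyed. No walk is charged twice: a walk of the first kind has the charged pair as its second step, while a walk of the second kind has it as its first step and has a second step that is not deleted. Thus $p$ falls by at least as much as $e$.

What remains is a simple graph with its edges directed upward, and each of its triangles contains a directed walk of two steps. For a probability vector $u$ on the vertices, let $e(u)$ be the sum of $u_xu_y$ over the edges, and let $\eta(u)$ be the sum of $u_xu_yu_z$ over the triangles. At the uniform vector, $e(u)=e$ and $\eta(u)\le p$. It is therefore enough to prove Bollob\'as' inequality
\[
6\eta(u)-\ell_n(1-2e(u))\ge0.
\]
We recall the argument. Take a minimizer $u$ with the smallest support. The expression is affine under transfers of mass between nonadjacent vertices, so the support is a clique. When two weights in this clique vary with a fixed sum, the expression is affine in their product. Minimality of the support makes the slope negative, so the two weights are equal. If the clique has $j$ vertices, the minimum is $-2(\frac1j-\frac1{n+1})(\frac1n-\frac1j)$, which is nonnegative. This proves (\ref{line}).
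\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, every recursively enumerable set is Diophantine. Applying this to one nonrecursive set, we obtain constants $k$ and $d$ such that it is undecidable whether an integer polynomial $H$ in $k$ variables, of degree at most $d$, has an integer zero. Writing each variable as a difference of two, and enlarging $k$, we may ask instead for a zero all of whose coordinates are nonzero integers. Call such a zero a \emph{root}. We take $d$ even and positive.

Define the integer polynomials
\[
Q(t)=(t_1\cdots t_k)^d,\qquad G(t)=Q(t)\,H(1/t_1,\ldots,1/t_k).
\]
From their coefficients, compute an integer $B$ that is a Lipschitz constant of $Q-|G|$ on $[-1,1]^k$ in the Euclidean norm. For a model with $k$ relations, having parameters $e_i,p_i,t_i,\Delta_i$, put
\begin{equation}
\Psi=2G(t)^2-Q(t)^2+B^2\sum_{i=1}^k\Delta_i,\qquad
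\Theta=G(t)^2+\sum_{i=1}^k\Delta_i.
\end{equation}
Both are integer polynomials of degree at most $2kd$ in the $e_i$ and $p_i$.

Suppose that $H$ has a root $(n_1,\ldots,n_k)$. Take the relations of Lemma \ref{lem:integers} with $t_i=1/n_i$, acting on the separate factors of a product set. This model has $\Theta=0$ and $\Psi<0$.

Suppose that $H$ has no root. Then $0\le Q\le|G|$ on $\calT^k$. Hence $Q(t)\le|G(t)|+B\dist(t,\calT^k)$ throughout $[-1,1]^k$. By Lemma \ref{lem:integers}, every model satisfies
\[
Q(t)^2\le2G(t)^2+2B^2\dist(t,\calT^k)^2\le2G(t)^2+B^2\sum_i\Delta_i,
\]
that is, $\Psi\ge0$. Moreover, $\Theta=0$ would force $t_i\in\calT\setminus\{0\}$ for all $i$ and $G(t)=0$, which would give a root. We have shown that
\begin{equation}
\label{equiv}
H\text{ has a root}\iff\text{some model has }\Psi<0\iff\text{some model has }\Theta=0.
\end{equation}

We use two circuits, $\Phi_1$ and $\Phi_2$, which depend only on $k$ and $d$. Apply Theorem \ref{thm:sim} to each with $m=1$, and let $\Lambda_0$ be the larger of the two depths. The vectors $\kappa^\theta$ are padded with zeros to that depth and on all other transitions, and Lemma \ref{lem:complete} is used with depth $\Lambda_0$.

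\emph{Part (a).} Inputs that use disjoint sets of the $W_j$ are independent. So each monomial in the $e_i$ and $p_i$ is the probability of a conjunction of inputs. Let $\Phi_1$ have one such output for each monomial of degree at most $2kd$, including the constant monomial. Then $\Psi=\langle\psi,\theta\rangle$, where $\theta$ is the value of the model and $\psi$ is an integer vector computable from $H$. Consider the inequality
\begin{equation}
\label{hard}
\langle\psi,\tau(\kappa)\rangle+\|\psi\|_1\,\pi(\kappa)\ge0,
\end{equation}
which can be rearranged into the form stated in (a).

If $H$ has no root, Theorem \ref{thm:sim}(ii) shows that (\ref{hard}) holds for every unambiguous pair, and hence for every IL encoder. If $H$ has a root, take a model with $\Psi<0$ and let $q=16|\Omega|$. Theorem \ref{thm:sim}(i) and Lemma \ref{lem:complete} give an irreducible self-decodable encoder for which the left-hand side of (\ref{hard}) equals $\Psi$, so the inequality fails. To make $q$ a power of two, first pull the relations back to a set of size $2^u$, along a map onto $\Omega$ whose fiber sizes differ by at most one. As $u\to\infty$, the value tends to that of the original model, so $\Psi$ is eventually negative.

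Thus (\ref{hard}) is valid if and only if $H$ has no root. The latter property is undecidable and its negation is recursively enumerable, so the property itself is not recursively enumerable.

\emph{Part (b).} List the monomials as $\phi_1,\ldots,\phi_h$, repeating some so that $h$ is a power of two. The circuit $\Phi_2$ uses additional relations $R'_0,\ldots,R'_h$. Its first $h+1$ outputs are single inputs from these relations, so their probabilities are the densities of the relations.

The last output is computed as follows, with disjoint windows for all the tests. Use $\log_2h$ inputs from $R'_0$ to select an index $i$. If the conjunction for $\phi_i$ is true, return an input from $R'_i$. Otherwise return a further input from $R'_0$. When $R'_0$ has density $\frac12$ and $R'_i$ has density $(1+\zeta_i)/2$, this output equals $1$ with probability
\[
\frac12+\frac1{2h}\sum_{i=1}^h\zeta_i\phi_i.
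\]
Choose rational $\zeta_i\in[-1,1]$ so that $\sum_i\zeta_i\phi_i$ is a positive multiple of $\Theta$, and put
\[
\theta^*=\Bigl(\frac12,\frac{1+\zeta_1}2,\ldots,\frac{1+\zeta_h}2,\frac12\Bigr).
\]
Relations with any prescribed rational densities can be placed on an additional factor of $\Omega$. By (\ref{equiv}), therefore, $\theta^*\in\calV(\Phi_2)$ if and only if $H$ has a root. In that case, Theorem \ref{thm:sim}(i) and Lemma \ref{lem:complete} realize $\kappa^{\theta^*}$ by an irreducible self-decodable encoder. Conversely, if any IL encoder has profile $\kappa^{\theta^*}$, then $\pi=0$, and Theorem \ref{thm:sim}(ii) gives $\theta^*\in\calV(\Phi_2)$.

\emph{Part (c).} For $\Phi_1$, the monomials $e_1$ and $p_1$ correspond to two coordinates of $\tau(\kappa)$. We may thus regard $t_1$ and $\Delta_1$ as polynomials in $\kappa$. Consider the values taken by $t_1$ on the part of the closure of the region where $\pi=\Delta_1=0$. By Theorem \ref{thm:sim}(ii), $\tau$ maps this part into the closure of $\calV(\Phi_1)$. By Lemma \ref{lem:integers} and continuity, all these values lie in $\calT$. Every $1/n$ occurs, by Theorem \ref{thm:sim}(i) and Lemmas \ref{lem:complete} and \ref{lem:integers}. The set of values is therefore countably infinite. If the closure of the region were semialgebraic, the Tarski--Seidenberg theorem would make this set a finite union of points and intervals, which is impossible.
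\end{proof}

\section{Binary Encoders}
\label{sec:bin}

We now fix $q=2$ and $s=3$, and prescribe all the lengths. An instance is a table of counts $N_{zz'}(l)$, written in binary and listed for $l=1,\ldots,L_{\max}$. The totals $\sum_{z',l}N_{zz'}(l)$ must be the same for all three states, and the state diagram must be irreducible. The instance is \emph{feasible} if some binary IL encoder has exactly these counts and no other codewords. This is the existence question of \cite{Merhav}, with the input symbols grouped by next state and length. For one state, Kraft's inequality answers it in polynomial time.

\begin{theorem}
\label{thm:binary}
Feasibility of binary three-state instances is NEXP-complete. It remains NEXP-hard for the diagram $1\to2\to3\to1$ with $\rho(K)<1$, and also when the encoder is required to be self-decodable.
\end{theorem}

The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$, and hence also $\mathrm{NEXP}\not\subseteq\mathrm{coNP}$. So there is no polynomial-time test, and neither feasibility nor infeasibility always has a certificate that can be checked in polynomial time.

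\begin{proof}
To show membership in NEXP, guess all the codewords, whose total length is at most exponential in the size of the table. We claim that the encoder is IL if and only if no two distinct paths with the same endpoints have the same output, whatever their numbers of steps. This condition clearly suffices. Conversely, let $P$ and $P'$ be two such paths, and let $P''$ lead from their end back to their start. All lengths are positive, so neither of $P,P'$ is a prefix of the other. The paths $PP''P'$ and $P'P''P$ are therefore distinct. They have the same endpoints, output and number of steps, so the encoder is not IL.

The condition in the claim is unambiguity of the finite automaton obtained by subdividing each transition into single letters. This can be tested in time polynomial in the size of the automaton \cite{BPR}.

For hardness, we use the NEXP-completeness of succinct three-colorability \cite{PY}. In that problem, a graph on $\{0,1\}^v$ is given by a circuit that tests adjacency, and one asks whether the graph is three-colorable.

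Construct a window circuit $\Phi$ with $v+2$ relations, window $4$ and one output. Read the inputs $(i,1)$ as a vertex $X\in\{0,1\}^v$ and a two-bit color, identifying the colors $10$ and $11$. Read the inputs $(i,3)$ in the same way as a colored vertex $X'$. The two colored vertices are independent and identically distributed. The output is $1$ if $X=X'$, or if $X$ and $X'$ are adjacent and have the same color.

The value of any model is at least $\sum_x\Pr\{X=x\}^2\ge2^{-v}$. If the value equals $2^{-v}$, then $X$ is uniform and monochromatic edges have probability zero. Giving each vertex any color that it receives with positive probability then yields a proper coloring. Conversely, a proper coloring gives a model of value $2^{-v}$ on $\Omega=\{0,1\}^v$, in which the relations spell out the first argument and its color. Thus the graph is three-colorable if and only if $2^{-v}\in\calV(\Phi)$.

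Apply Theorem \ref{thm:sim} with $m=v+4$, and write $(a,b)=\kappa^\theta$ for $\theta=2^{-v}$. For $l\le\Lambda$, set $N_{12}(l)=2^la(l)$ and $N_{23}(l)=2^lb(l)$. These are integers, since each nonintegral density in (\ref{profile}) is a multiple of $2^{-m}$ and occurs at a length greater than $m$. On each transition of the cycle, add codewords of length $3\Lambda+5$ to bring the total to $2^{\Lambda+1}$. The resulting table is computable in polynomial time, and
\[
\rho(K)^3=K_{12}K_{23}K_{31}\le(\Lambda+1)^2\,2^{-2\Lambda-4}<1.
\]
If the graph is three-colorable, the model above has $16|\Omega|=2^m$. Theorem \ref{thm:sim}(i) and Lemma \ref{lem:complete} then realize the table by a self-decodable encoder. If any IL encoder realizes the table, Theorem \ref{thm:sim}(ii) gives $2^{-v}\in\calV(\Phi)$, so the graph is three-colorable.
\end{proof}

\section{Converse Bounds on the Coding Rate}
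\label{sec:rate}

The encoders of Lemma \ref{lem:complete} spend many letters on synchronization. One might therefore suspect that the inequalities (\ref{hard}) are irrelevant to efficient codes. We conclude by showing that they determine optimal rates.

Put $\Lambda_1=2\Lambda_0+1$ and $M=2\Lambda_1+3$, and let $P_1$ and $P_2$ be probability distributions on $\{1,\ldots,\Lambda_1\}$. A source emits independent records, each consisting of three independent fields. For $z=1,2$, field $z$ is generated by drawing $l$ from $P_z$ and then a uniform string from $\Sigma^l$. The third field is uniform on a set of $\lfloor q/2\rfloor^M$ values.

A \emph{cyclic code} has one $q$-ary codebook for each field, and concatenates the codewords. We require that, for every $n$, the encoding of the first $n$ fields determine those fields. This is a three-state encoder whose state indicates the current field, with a separate input alphabet at each state. Let $R_q$ be the least expected number of output letters per record among all cyclic codes.

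\begin{theorem}
\label{thm:rate}
For this source,
\begin{equation}
\label{rate}
\lim_{q\to\infty}R_q=M+2+\sum_l l\,[P_1(l)+P_2(l)]-\sup\sum_l[P_1(l)a(l)+P_2(l)b(l)],
\end{equation}
where the supremum is over all unambiguous pairs on all finite alphabets. It is undecidable, given rational $P_1$, $P_2$ and $R$, whether $\lim_{q\to\infty}R_q\ge R$.
\end{theorem}

The spectral condition does not detect this difficulty. It allows every string to keep its own length and the third field to use $M$ letters, since $\Lambda_1^2\,2^{-M}<1$.

\begin{proof}
The first two codebooks of a cyclic code form an unambiguous pair. Let $(a,b)$ be its profile. Among the $q^l$ first fields of length $l$, a fraction at most $a(l)$ receive codewords of length $l$, and a fraction at most $2/q$ receive shorter ones. Their mean code length is thus at least $l+1-a(l)-2(l+1)/q$. The same holds for the second field, with $b$ in place of $a$. In the third field, the fraction of codewords shorter than $M$ is at most $2q^{M-1}/\lfloor q/2\rfloor^M$, which tends to zero. Summing these bounds gives the lower bound in (\ref{rate}).

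For the upper bound, fix an unambiguous pair over $q_0$ letters, with lengths in $\{1,\ldots,\Lambda_1\}$. Let $q'$ be the largest multiple of $q_0$ not exceeding $q-4$. Designate $q'$ letters as ordinary and four others as special. Map the ordinary letters evenly onto the $q_0$ letters, and take the inverse image of the pair. It is still unambiguous, and it has $(a(l)-o(1))q^l$ and $(b(l)-o(1))q^l$ words of length $l$. Assign these words to source strings of the same length.

Encode each remaining first field of length $l$ by $l$ ordinary letters followed by one of two special letters. Encode each remaining second field of length $l$ by one of the other two special letters followed by $l$ ordinary letters. There are enough such words, because $2(q')^l\ge q^l$ for large $q$. A special letter reveals the boundary between the two fields, so the enlarged pair is unambiguous.

For the third field, choose two disjoint sets of $\lfloor q/2\rfloor$ letters, called low and high. Use the words consisting of $M-1$ low letters followed by one high letter. The first two codewords of a record occupy at most $M-1$ positions. The record therefore ends at its first high letter beyond position $M-1$, and records can be separated from left to right. An incomplete last record is decoded using the known value of $n$. Letting $q\to\infty$ and then optimizing over the fixed pair proves (\ref{rate}).

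To prove undecidability, write (\ref{hard}) as
\[
\sum_{l\le\Lambda_0}[c_1(l)a(l)+c_2(l)b(l)]\le c_0.
\]
We have seen that it holds for all unambiguous pairs if and only if $H$ has no root. Deleting words preserves unambiguity, so replacing the negative coefficients by zero does not change the supremum of the left-hand side. If no positive coefficient remains, validity is immediate to decide.

Otherwise, make the sums of $c_1$ and $c_2$ equal by giving the vector with the smaller sum an additional coefficient at length $\Lambda_1$. This raises the supremum by exactly that coefficient. Indeed, if an unambiguous pair has lengths at most $\Lambda_0$, then all words of length $2\Lambda_0+1$ can be added to either one of its two sets without creating an ambiguity. Add the same coefficient to $c_0$, and divide by the common sum.

We obtain rational distributions $P_1,P_2$ and a rational number $c$ such that the supremum in (\ref{rate}) is at most $c$ if and only if $H$ has no root. The former statement is equivalent to $\lim_qR_q\ge R$, where $R=M+2+\sum_ll\,[P_1(l)+P_2(l)]-c$.
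\end{proof}

All our reductions use two consecutive transitions through three distinct states, both with Kraft sums well above one. An encoder with two states has no such path. We do not know whether its Kraft region is decidable.

\end{document}
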